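# Nearly Minimax Optimal Regret for Linear Mixture Stochastic Shortest Path with No Horizon Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic shortest path (SSP) problems whose transition kernel is linear in an unknown $d$-dimensional parameter. The best existing regret bounds still carry a polylogarithmic factor in the hitting time of the optimal policy, or in the inverse of the smallest cost. We remove this dependence entirely. With $S$ states, $A$ actions and $K$ episodes, expected regret $\tilde O(dB_*\sqrt K+d^2B_*\log^2(SA))$ is achievable. Here $B_*$ is the largest optimal cost-to-go, and $\tilde O$ hides only logarithms of $d$, $K$ and $\log(SA)$. The leading term matches the known lower bound. The learner is not told $B_*$, and needs no norm bound on the features or the parameter. The same rate holds for episodic linear mixture MDPs, independently of the horizon. We prove the bound for an explicit posterior sampling algorithm under every finitely supported prior, and pass to the worst case by minimax duality. The resulting worst-case learner is not computationally efficient.

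## 1 Introduction

In a stochastic shortest path problem (Bertsekas & Tsitsiklis, 1991), an agent pays a cost at every step until it reaches a goal state. Episodes have no prescribed length. The role of the horizon is played by the expected hitting time $T_*$ of the optimal policy, or by its upper bound $B_*/c_{\min}$, where $c_{\min}$ is the smallest cost.

For large state spaces, Min et al. (2022) introduced linear mixture SSPs and proved an $\Omega(dB_*\sqrt K)$ regret lower bound. Their upper bound, and that of Chen et al. (2022), grow polynomially with the horizon. Di et al. (2023) then obtained regret $\tilde O(dB_*\sqrt K+d^2B_*)$ with the algorithm LEVIS$^{++}$.

That bound still hides a polynomial in $\log T_*$ or $\log(1/c_{\min})$. This factor is unbounded when $d$, $S$ and $A$ are fixed. Even if all transition probabilities lie in $\{0,\frac12,1\}$, the hitting time can be $2^{\Omega(S)}$. The hidden factor is then polynomial in $S$, which is what function approximation is meant to avoid.

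For tabular episodic MDPs, the horizon can be removed completely (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). Those methods collect samples for each state-action pair, and pay at least a polynomial in $SA$. This leads to the question:

> *Can linear mixture SSPs be learned at the optimal rate with no dependence on the horizon, and no polynomial dependence on the numbers of states and actions?*

We show that they can. Our contributions are the following.

- We prove the regret bound $\tilde O(dB_*\sqrt K+d^2B_*\log^2(SA))$. Neither $T_*$ nor $c_{\min}$ appears in it, even inside a logarithm. A small example shows that some dependence on $\log(SA)$ must remain.
- We deduce regret $\tilde O(d\sqrt K+d^2\log^2(SA))$ for episodic linear mixture MDPs of any horizon $H$. To our knowledge, these are the first regret bounds with function approximation that are completely independent of the horizon.
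- We show that posterior sampling attains the SSP rate in Bayesian regret for every finitely supported prior. The main tool is a compression scheme that describes everything relevant about the parameter in $\tilde O(d\log(SA))$ bits, however small the transition probabilities are.

**Table 1.** Regret bounds, omitting logarithmic factors other than those shown.

| Model | Result | Regret | Horizon dependence |
|---|---|---|---|
| Tabular episodic | Zhang et al. (2022) | $\sqrt{S^9A^3K}$ | none |
| | Zhou et al. (2026) | $\sqrt{SAK}+S^8A^3$ | none |
| Linear mixture episodic | Zhou & Gu (2022) | $d\sqrt K+d^2$ | polylogarithmic |
| | **This work** | $d\sqrt K+d^2\log^2(SA)$ | **none** |
| Linear mixture SSP | Min et al. (2022) | $dB_*\sqrt{K/c_{\min}}$ | polynomial |
| | Chen et al. (2022) | $B_*\sqrt{dT_*K}+dB_*\sqrt K$ | polynomial |
| | Di et al. (2023) | $dB_*\sqrt K+d^2B_*$ | polylogarithmic |
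| | **This work** | $dB_*\sqrt K+d^2B_*\log^2(SA)$ | **none** |
| | Lower bound (Min et al., 2022) | $dB_*\sqrt K$ | |

**Notation.** We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. We put $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. For a distribution $\mu$, the mean of a function $f$ is $\mu(f)$.

## 2 Related Work

**Tabular SSP.** Near-optimal regret was obtained by Cohen et al. (2021) and Tarbouriech et al. (2021). Our algorithm borrows a terminal cost from the former and a doubling estimate of $B_*$ from the latter. Chen et al. (2023) showed that when zero-cost loops are allowed, horizon-free regret is impossible without prior knowledge.

**Horizon-free reinforcement learning.** Jiang & Agarwal (2018) asked whether long horizons make learning harder. For linear mixture MDPs (Ayoub et al., 2020), Zhang et al. (2021) and Zhou & Gu (2022) reduced the dependence on $H$ to a polylogarithm. The tabular results of Li et al. (2021) and Zhang et al. (2022) use the stability of values under small multiplicative changes of the kernel, as we do. Our variation estimate (11) is a version of the total-deviation bound of Zhou et al. (2026). Our comparison of nearby horizons in Appendix D is an additive form of their truncation lemma.

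**Posterior sampling.** Posterior sampling (Osband et al., 2013) has been analyzed for tabular SSP by Jafarnia-Jahromi et al. (2021) and Xu et al. (2026). Goo & Hong (2026) proved Bayesian regret $\tilde O(d\sqrt{H^3K})$ for time-inhomogeneous linear mixture MDPs. We follow the information-theoretic approach of Russo & Van Roy (2016), with a compressed parameter as in Dong & Van Roy (2018) and a decoupling step as in Zhang (2022). Deriving worst-case bounds from Bayesian ones is standard; see Bubeck et al. (2015) and Lattimore & Szepesvári (2019).

## 3 Preliminaries

**Stochastic shortest path.** There are $S\ge2$ states and $A$ actions, both finite. Each episode starts at $s_{\rm init}$ and ends at the goal $g\ne s_{\rm init}$. The cost function $c\ge0$ is known, and $c(g,\cdot)=0$.

**Linear mixture SSP.** A feature map $\phi(s'|s,a)\in\mathbb R^d$ is known. The true kernel is $P_{\theta^*}$ for an unknown $\theta^*$, where
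$$P_\theta(s'|s,a)=\langle\phi(s'|s,a),\theta\rangle .$$
Features may have negative entries, and we assume no norm bounds.

**Proper policies.** A stationary deterministic policy is *proper* if it reaches $g$ almost surely from every state. Let $\Theta$ be the set of $\theta$ for which $P_\theta$ is a transition kernel, $g$ is absorbing, and a proper policy exists.

We call $\theta$ *regular* if every improper policy has infinite expected cost from some state. This is the standard condition of Bertsekas & Tsitsiklis (1991). It holds, for example, if all costs outside the goal are positive, or if all policies are proper.

**Value function.** For $\theta\in\Theta$, one proper policy is optimal among proper policies from all states (Bertsekas & Yu, 2013). Its value $V^*_\theta$ satisfies the Bellman equation. Let $B_*(\theta)=\max_sV^*_\theta(s)$, and let $T_*(\theta)$ be the largest expected hitting time of this policy.

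**Regret.** The regret $R_K$ is the total cost of $K$ episodes minus $KV^*_{\theta^*}(s_{\rm init})$.

## 4 The Proposed Algorithm

### 4.1 Algorithm Description

Algorithm 1 assumes positive costs outside the goal and a finitely supported prior $\mu$ on $\Theta$. Both assumptions are removed in Theorem 5.1.

> **Algorithm 1: Posterior sampling with a budget**
>
> Set $\ell=\lceil\log_2(16K)\rceil$ and $b_0=0$. For intervals $m=1,2,\dots$, until $K$ episodes are complete:
>
> 1. Let $\mu_m$ be the posterior of $\theta^*$.
> 2. Let $b_m$ be the least $b\in2^{\mathbb Z}$ with $b\ge b_{m-1}$ and $\mu_m(B_*\le b/2)\ge1/2$.
> 3. Draw $\theta_m\sim\mu_m$. Compute the least nonnegative solution of
> $$V(s)=b_m\wedge\min_a\{c(s,a)+P_{\theta_m}V(s,a)\}$$
> and its greedy policy $\pi$, with a fixed rule for ties.
> 4. Set the number of *strikes* to zero. While the current state $s$ is not $g$, $V(s)<b_m$, and there are fewer than $\ell$ strikes: play $\pi(s)$, and add a strike with probability $c(s,\pi(s))/(2b_m)$.

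Value iteration from zero converges to $V$, and $V\le b_m\wedge V^*_{\theta_m}$. The strike probabilities therefore lie in $(0,1/2)$. Strikes measure the cost spent using only $\ell$ memory states.

We call $b_m$ the *level*. An interval is *opening* if it is the first of its episode, and *continuing* otherwise.

### 4.2 Comparison with LEVIS$^{++}$ (Di et al., 2023)

The horizon enters the analysis of LEVIS$^{++}$ through the confidence radius, the elliptical potential and the number of estimated moments. The first two depend on the logarithm of the determinant of a Gram matrix. A single long episode can make this quantity arbitrarily large.

The usual Bayesian substitute is the information gained about $\theta^*$, and it has the same defect. Long episodes reveal many digits of the probabilities of frequent transitions. They also reveal the order of magnitude of the probabilities of rare ones. We must avoid paying for either.

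### 4.3 Our Key Techniques

**Relative accuracy is enough.** An interval is a Markov chain with at most $S\ell$ transient states. Its outcome is insensitive to relative errors of size $1/\mathrm{poly}(S,K)$ in the kernel. We use a Hellinger distance that ignores such errors.

**Unobserved scales need no description.** For each $\theta$, we choose at most $d$ transition probabilities as coordinates, in such a way that all the others are linear combinations with little cancellation. Each coordinate is treated as zero until it affects a trajectory. At that point the observed counts give its order of magnitude, and a few more bits give its value. This combines barycentric spanners (Awerbuch & Kleinberg, 2008) with the idea of sample compression (Littlestone & Warmuth, 1986).

**The size enters only additively.** The two ideas above would leave a factor $\sqrt{\log(SA)}$ in the leading term. After a burn-in, however, a few posterior samples span an ellipsoid whose models are hard to tell apart on most trajectories. On those trajectories, $\tilde O(d)$ bits suffice. The longer description is then charged only in proportion to the probability of the other trajectories.

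## 5 Main Results

Put $\lambda=\log(3dKSA)$ and
$$\mathcal R=\log^2(3dK\lambda)\,\big(d\sqrt K+d^2\lambda^2\big).$$

**Theorem 5.1 (Worst-case regret).** Fix $\phi$, $c$, $s_{\rm init}$ and $K$.

(a) There is a learner that, for every regular $\theta^*\in\Theta$, finishes all episodes almost surely and has
$$\mathbb E[R_K]\lesssim B_*(\theta^*)\,\mathcal R .$$

(b) For every finite $\bar T\ge1$, there is a learner that finishes almost surely and has $\mathbb E[R_K]\lesssim(B_*(\theta^*)+1)\mathcal R$ for every $\theta^*\in\Theta$ with $T_*(\theta^*)\le\bar T$, regular or not.

**Remark.** If $K\ge\lambda$, the first term is $O(dB_*\sqrt K\log^2(3dK))$. Otherwise the second term dominates. So the leading term matches the lower bound of Min et al. (2022) up to $\log^2(3dK)$. In part (b), some prior knowledge is necessary (Chen et al., 2023), but the regret does not depend on how loose $\bar T$ is.

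Theorem 5.1 follows from the guarantee for Algorithm 1.

**Theorem 5.2 (Bayesian regret).** Suppose that $c>0$ outside the goal, and that $\theta^*$ is drawn from a finitely supported prior on $\Theta$. Then Algorithm 1 has $\mathbb E[R_K]\lesssim\mathbb E[B_*(\theta^*)]\,\mathcal R$.

If a bound on $B_*$ is given, as in Di et al. (2023), the result also holds with high probability.

**Corollary 5.3 (High probability).** Suppose that $c\le1$. Given $B\ge1$ and $\delta\in(0,1)$, there is a learner with the following property. For every regular $\theta^*$ with $B_*(\theta^*)\le B$, we have $R_K\lesssim B\mathcal R\log^2(3/\delta)$ with probability at least $1-\delta$.

**Corollary 5.4 (Episodic MDPs).** Consider a time-homogeneous linear mixture MDP with $S$ states, $A$ actions, horizon $H$, a fixed initial state and known nonnegative rewards. Suppose that the reward of $H$ steps is almost surely at most 1, from every state and under every policy. Then there is a learner with expected regret $O(\mathcal R)$, whatever $H$ is.

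An elementary example shows that a bound free of the horizon cannot also be free of $S$ and $A$.

**Proposition 5.5.** For all large $n$, there is a family of regular instances with $d=3$, $B_*=1$, $S=n+2$ and $A=n$, on which every learner has worst-case expected regret $\Omega(\log n/\log\log n)$ for $K=1$.

## 6 Proof Sketch

This section states the lemmas behind Theorem 5.2. The appendices contain all proofs. Fix an integer $M$, and set
$$\iota=\log M,\quad L=\lceil\log(MSA)\rceil,\quad G=S\ell,\quad\varepsilon=M^{-4},\quad\eta=\varepsilon/G .$$
We require $M\ge\max\{16K,dL\}$. Then $\ell\lesssim\iota$ and $\log L\le\iota\le L$.

### 6.1 Analysis of One Interval

A *run* $\rho$ is the procedure in Step 4 of Algorithm 1, for a given policy, stopping set and strike probabilities. It may start from any state and strike count.

An *alarm* with rate $u(s,a)\in[0,1]$ rings independently with probability $u(s_t,a_t)$ just before each step of a run. The run stopped at the first ring is denoted by $\rho^u$, and also counts as a run. Alarms are used only in the analysis. Two facts are immediate:

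- Given the trajectory of $\rho$, the probability of a ring lies between $\frac12(1\wedge\sum_tu(s_t,a_t))$ and $1\wedge\sum_tu(s_t,a_t)$.
- On the steps executed by $\rho^u$, we have $u<1$, and the expected sum of $u$ is at most 1.

The *configuration* of a run is its state, its strike count and the set of alarms that have rung. Under any kernel, a run is an absorbing Markov chain with at most $G$ transient configurations.

For nonnegative arrays $p,q$ and integers $i\ge0$, define the sum over entries
$$h_i(p,q)=\sum\big((1-\eta)^i\sqrt p-\sqrt q\big)_+^2+\big((1-\eta)^i\sqrt q-\sqrt p\big)_+^2 .$$
Thus $h_0$ is the squared Hellinger distance, and $h_{i+1}\le h_i\le\|p-q\|_1$. An entry with $|p-q|\le\eta p$ contributes nothing to $h_1$.

Each summand is a perspective of the convex function $x\mapsto((1-\eta)^i\sqrt x-1)_+^2$, so $h_i$ is jointly convex. Entry by entry, $\sqrt{h_{i+j}(p,q)}\le\sqrt{h_i(p,r)}+\sqrt{h_j(r,q)}$, and hence
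$$h_{i+j}(p,q)\le2h_i(p,r)+2h_j(r,q).\tag{1}$$

We also use the seminorm
$$\|\Delta\|_p=\sup\Big\{\sum\psi|\Delta|:\ 0\le\psi\le1,\ \sum p\psi^2\le1,\ \sum p\psi\le G\Big\}.$$
For a trajectory $\tau$, let $p_\theta(\tau)$ be the array $(P_\theta(s'|s_t,a_t))_{t,s'}$, with one row per executed step. Deleting rows can only decrease the seminorm. Define
$$\Psi_\rho(\vartheta,\theta)=\mathbb E\big[1\wedge\|p_\theta(\tau)-p_\vartheta(\tau)\|^2_{p_\vartheta(\tau)}\big],$$
where $\tau$ is generated by $\rho$ under $\vartheta$.

**Lemma 6.1 (Simulation).** Give a run $\rho$ a payoff in $[0,1]$ that depends on its final configuration. Let $J_\theta$ be the expected payoff under $\theta$.

(a) $|J_\vartheta-J_\theta|\le20\sqrt{\Psi_\rho(\vartheta,\theta)}$.

(b) If an alarm $u$ rings with probability at most $w$ under $\theta$, then
$$|J_\vartheta-J_\theta|\lesssim\sqrt{\Psi_{\rho^u}(\vartheta,\theta)}+\sqrt{w\,\Psi_\rho(\vartheta,\theta)} .$$

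Fix a finitely supported prior $\mu$ and a run $\rho$. Let $Q_\theta$ be the law of the trajectory under $\theta$, and let $Q=\sum_\theta\mu(\theta)Q_\theta$. Let $\bar p(\tau)$ be the array whose row $t$ is the conditional law of $s_{t+1}$ given the past, under $Q$. The *prediction error* of $\theta$ is
$$e_\rho(\theta)=\mathbb E_{Q_\theta}f(\theta,\tau)+\mathbb E_Qf(\theta,\tau),\qquad f(\theta,\tau)=1\wedge h_2(p_\theta(\tau),\bar p(\tau)).$$
An alarm with a fixed rate carries no information about the parameter, so $e_{\rho^u}\le e_\rho$. Finally, put
$$\mathcal C(\vartheta_1,\dots,\vartheta_n)=\Big\{\sum_i\alpha_i\vartheta_i:\|\alpha\|_2\le1\Big\}.$$

**Lemma 6.2 (Decoupling).**

(a) If $\theta,\vartheta_1,\dots,\vartheta_n$ are i.i.d., then $\Pr(\theta\notin\mathcal C(\vartheta_1,\dots,\vartheta_n))\le2d/(n+1)$.

(b) Assign to each $\theta$ a run $\rho(\theta)$ and a weight $w(\theta)\in(0,1]$. Let $e$ be the average of the functions $e_{\rho(\theta)}$ over $\theta\sim\mu$. For independent $\theta^*,\theta\sim\mu$,
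$$\mathbb E\sqrt{w(\theta)\Psi_{\rho(\theta)}(\theta^*,\theta)}\lesssim\sqrt{d\iota\,\big(\varepsilon+\mu(we)+\mu(w)\mu(e)\big)} .$$

### 6.2 Bounding the Prediction Error

Partition the support of $\mu$ into cells. Give each cell $z$ a *sketch*, which is a nonnegative array $q_z(s'|s,a)$. For $\theta$ in the cell $z$, define
$$\kappa_\theta(s,a)=1\wedge\varepsilon^{-1}h_1\big(P_\theta(\cdot|s,a),q_z(\cdot|s,a)\big).$$
The *distortion* $D_\rho(\theta)$ is the probability under $\theta$ that an alarm with rate $\kappa_\theta$ rings during $\rho$. Let $Q_z$ be the law of the trajectory given the cell.

**Lemma 6.3.** For every cell $z$,
$$\mathbb E[e_\rho(\theta)\mid z]\lesssim\mathrm{KL}(Q_z\|Q)+\mathbb E[D_\rho(\theta)\mid z]+\sqrt\varepsilon .$$

Now let $\theta^*\sim\mu$, and perform $M$ runs, some of which may be empty. Each is chosen at random on the basis of past observations. Let $\mu_m$ be the posterior before run $m$. Let $e_m$ and $e_m^u$ be $e_\rho$ and $e_{\rho^u}$, computed with the prior $\mu_m$ and averaged over the choice of the $m$-th run $\rho$.

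**Lemma 6.4 (Global compression).** For every $w:\Theta\to\{1/L,2/L,\dots,1\}$,
$$\mathbb E\sum_m\mu_m(we_m)\lesssim dL\,\mu(w)+1 .$$

**Lemma 6.5 (Local compression).** Fix $\vartheta_1,\dots,\vartheta_n\in\Theta$ with $n\le M$. Let $\mathcal C=\mathcal C(\vartheta_1,\dots,\vartheta_n)$ and
$$u(s,a)=1\wedge\sum_ih_4\big(P_{\vartheta_i}(\cdot|s,a),P_{\vartheta_1}(\cdot|s,a)\big).$$
Then $\mathbb E\sum_m\mu_m(1_{\mathcal C}\,e^u_m)\lesssim d\iota$.

### 6.3 Regret Decomposition

Give interval $m$ of Algorithm 1 the payoff
$$\frac{2\cdot(\text{number of strikes})+1\{\text{it ends outside }g\}}{2\ell+1}.$$
Let $\mathcal F_m$ be the history before $\theta_m$ is drawn, and put $\mathrm{err}_m=\mathbb E[\,|J_{\theta^*}-J_{\theta_m}|\mid\mathcal F_m]$.

A *block* consists of at most $M$ consecutive intervals of the same level. Whether interval $m$ belongs to it must be determined by $\mathcal F_m$.

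**Lemma 6.6.** Conditionally on the history at the start of a block,
$$\mathbb E\sum_{m\in\text{block}}\Big[(2\ell+1)\,\mathrm{err}_m-\tfrac1{16}1\{m\text{ continuing}\}\Big]\le\mathcal E:=C\iota^2\big(d\sqrt K+d^2L^2\big),$$
where $C$ is an absolute constant.

Each continuing interval gains $b_m/4$ in the regret decomposition, because the charge for the preceding unfinished interval exceeds the expected truncated cost-to-go. This gain absorbs the indicator terms.

## 7 Conclusions

On finite state and action spaces, linear mixture SSPs and episodic MDPs can be learned at the nearly optimal rate with no dependence on the horizon. The price is an additive term that is polylogarithmic in $SA$. Two questions remain open. Our worst-case learner comes from a compactness argument, and we do not know an efficient one. The correct exponent of $\log(SA)$ lies between 1 and 2, and we have not determined it.

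## A Proof of Theorems 5.1 and 5.2

**Proof of Theorem 5.2.** Take $M=\lceil C_1(dK\lambda)^3\rceil$. Then $\iota\lesssim\log C_1\cdot\log(3dK\lambda)$ and $L\lesssim\lambda\log C_1$. For a large absolute constant $C_1$, this gives $M\ge\max\{16K,dL,8\mathcal E\}$ and $\mathcal E\lesssim\mathcal R$.

*One interval.* Under any kernel, the expected cost of interval $m$ is $2b_m$ times its expected number of strikes. Let $s$ be its initial state. Under $\theta_m$, the Bellman equation holds at every executed step, so
$$V(s)=\mathbb E_{\theta_m}[\text{cost}+V(\text{final state})].$$
Likewise, the expected remaining cost from any configuration is at most $b_m$. Each further strike therefore has conditional probability at most $1/2$, and $\ell$ strikes occur with probability at most $2^{-\ell}$.

An interval that ends outside $g$ has either $\ell$ strikes or final value $b_m$. Hence $(2\ell+1)b_mJ_{\theta_m}\le V(s)+2^{-\ell}b_m$. Since $\theta_m$ and $\theta^*$ have the same law given $\mathcal F_m$,
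$$\mathbb E\big[\mathrm{cost}_m+b_m1\{\text{ends outside }g\}\mid\mathcal F_m\big]\le\mathbb E\big[b_m\wedge V^*_{\theta^*}(s)\mid\mathcal F_m\big]+b_m\big(2^{-\ell}+(2\ell+1)\mathrm{err}_m\big).\tag{2}$$
By the choice of $b_m$, the first term on the right is at most $3b_m/4$. We use this bound for continuing intervals.

*Summation.* We sum over the first $\bar M$ intervals, so that all expectations are finite, and let $\bar M\to\infty$ at the end. Every continuing interval $m$ follows an interval that was charged $b_{m-1}$ on the left of (2). Also $\sum_m(b_m-b_{m-1})\le\sup_mb_m$. So the expected cost minus $K\,\mathbb EV^*_{\theta^*}(s_{\rm init})$ is at most
$$\mathbb E\sup_mb_m+\sum_bb\;\mathbb E\sum_{m:b_m=b}\Big[2^{-\ell}+(2\ell+1)\mathrm{err}_m-\tfrac141\{m\text{ continuing}\}\Big].\tag{3}$$

Condition on the history when level $b$ is first used. Let $N_b$ be the number of continuing intervals at this level. Split the level into consecutive blocks of length $M$, the last possibly shorter. There are at most $1+(K+N_b)/M$ blocks. By Lemma 6.6, the inner expectation in (3) is at most
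$$1+\frac{\mathbb EN_b}{16}+\mathcal E\Big(2+\frac{\mathbb EN_b}M\Big)+\frac{\mathbb EN_b}{16}-\frac{\mathbb EN_b}4\le1+2\mathcal E .$$
Thus (3) is at most $(2+2\mathcal E)\sum_bb\Pr(b\text{ is used})$.

When $b$ is first used, $\mu_m(B_*>b/4)>1/2$. This posterior probability is a martingale, so $\Pr(b\text{ is used})\le2\mu(B_*>b/4)$. Therefore $\sum_bb\Pr(b\text{ is used})\le16\,\mathbb EB_*$, which proves the bound.

The total cost is finite, and each interval is nonempty with conditional probability at least $1/2$. So all episodes finish almost surely. ∎

**Proof of Theorem 5.1.** (a) Represent a randomized learner by its realization plan. This assigns to each finite history the product of the learner's action probabilities along it. Realization plans form a convex set that is compact in the product topology.

The expected total cost under $\theta$ is a series in these coordinates with nonnegative coefficients. It is therefore affine and lower semicontinuous, with values in $[0,\infty]$. Put
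$$v(\theta)=KV^*_\theta(s_{\rm init})+C_0B_*(\theta)\mathcal R,$$
where $C_0$ is the constant in Theorem 5.2.

Fix a finite set $F\subset\Theta$. Let $\mathcal K\subset\mathbb R_+^F$ consist of the vectors that dominate the expected cost vector of some learner. This set is convex, closed and upward closed.

Adding $\zeta>0$ to all costs outside the goal increases $V^*_\theta$ by at most $\zeta T_*(\theta)$. Apply Theorem 5.2 to the increased costs, and let $\zeta\to0$. This shows that $\mathcal K$ is nonempty, and that
$$\inf_{x\in\mathcal K}\langle\mu,x\rangle\le\langle\mu,v\rangle\quad\text{for every strictly positive }\mu\in\mathbb R^F.\tag{4}$$
If $v\notin\mathcal K$, strict separation gives some $\mu\ge0$ that violates the inequality in (4). Since $\mathcal K\subset\mathbb R_+^F$, a small increase of all coordinates of $\mu$ preserves the violation. This contradicts (4), so $v\in\mathcal K$.

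For each $\theta$, the learners with expected cost at most $v(\theta)$ form a closed set. We have shown that these sets have the finite intersection property. By compactness, one learner lies in all of them.

It remains to check termination for regular $\theta$. On an episode that never ends, consider the state-action pairs played infinitely often. Almost surely, every possible successor of such a pair is the state of another such pair. These pairs have zero cost, because the total cost is finite. A policy that uses them on their states, and the optimal proper policy elsewhere, is improper and has finite cost from every state. This contradicts regularity.

(b) Apply (a) after adding $1/(K\bar T)$ to all costs outside the goal. Every $\theta\in\Theta$ becomes regular. If $T_*(\theta)\le\bar T$, optimal values increase by at most $1/K$. ∎

## B Proof of Lemma 6.6

All sums are over the block. Put $\bar e_m=\varepsilon+\mu_m(e_m)$. Lemmas 6.1(a), 6.2(b) and 6.4, with $w\equiv1$, give
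$$\mathrm{err}_m\lesssim\sqrt{d\iota\,\bar e_m},\qquad\mathbb E\sum_m\bar e_m\lesssim dL.\tag{5}$$
Lemma 6.4 holds for every prior. So the second bound also holds for the remaining sum, conditionally on the history at any stopping time.

**Continuing intervals.** We have $(2\ell+1)\mathrm{err}_m\le\frac1{16}+O(\ell^2d\iota\,\bar e_m)$. These intervals therefore contribute $O(\iota^3d^2L)$, which is $O(\iota^2d^2L^2)$.

**Early opening intervals.** Let $K_0=\lceil d^2L^3\iota\rceil$. By (5) and Cauchy–Schwarz, the first $K_0$ opening intervals contribute
$$O\big(\ell\sqrt{K_0\cdot d\iota\cdot dL}\big)=O(\iota^2d^2L^2).$$

**Choice of the ellipsoid.** By (5), we can fix $k\le K_0$ such that the $k$-th opening interval $m_0$ satisfies
$$\mathbb E\,\bar e_{m_0}\lesssim dL/K_0\le1/(dL^2\iota).\tag{6}$$
Here and below, quantities involving $m_0$ are zero if that interval does not exist.

At time $m_0$, draw $n=dL$ independent samples $\vartheta_i\sim\mu_{m_0}$. The algorithm does not use them, so conditioning on them changes no posterior. Define $\mathcal C$ and $u$ as in Lemma 6.5.

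All opening intervals of the block use the same map $\theta\mapsto\rho(\theta)$ from the sampled parameter to the run. Let $w_0(\theta)$ be the probability under $\theta$ that $u$ rings during $\rho(\theta)$. Set $w=1$ outside $\mathcal C$. Inside $\mathcal C$, let $w$ be the least element of $\{1/L,\dots,1\}$ that is at least $w_0$. We claim that
$$\mathbb E\,\mu_{m_0}(w)\lesssim1/L.\tag{7}$$

Apply Lemma 6.1(a) to $\rho(\theta)^u$, with the indicator of a ring as payoff. This gives
$$w_0(\theta)\le\Pr\nolimits_{\theta^*}(u\text{ rings during }\rho(\theta))+20\sqrt{\Psi_{\rho(\theta)}(\theta^*,\theta)} .$$
By (1), the probability of a ring given $\tau$ is at most $2\sum_i(f(\vartheta_i,\tau)+f(\vartheta_1,\tau))$. Given $\mathcal F_{m_0}$, the samples are independent of $\tau$. Averaging and using Lemma 6.2(b), we get
$$\mathbb E[\mu_{m_0}(w_0)\mid\mathcal F_{m_0}]\lesssim n\bar e_{m_0}+\sqrt{d\iota\,\bar e_{m_0}} .$$
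By (6), the right side has expectation $O(1/L)$. By Lemma 6.2(a), the expected mass outside $\mathcal C$ is at most $2/L$. This proves (7).

**Late opening intervals.** Let $m\ge m_0$ be opening. Use Lemma 6.1(b), and then apply Lemma 6.2(b) to each of its two terms. Since $e^u_m\le1_{\mathcal C}e^u_m+we_m$, we obtain
$$\mathrm{err}_m\lesssim\sqrt{d\iota X_m},\qquad X_m=\varepsilon+\mu_m(1_{\mathcal C}e^u_m)+\mu_m(we_m)+\mu_m(w)\bar e_m.\tag{8}$$

Condition on $\mathcal F_{m_0}$ and the samples, and write $\omega=\mu_{m_0}(w)\ge1/L$. By Lemmas 6.4 and 6.5, the first three terms of $X_m$ have expected sum $O(d\iota+dL\omega)$.

For the last term, let $T_x$ be the first $m\ge m_0$ with $\mu_m(w)>x$. Since $\mu_m(w)$ is a martingale, $\Pr(T_x<\infty)\le1\wedge(\omega/x)$. By (5), applied from time $T_x$,
$$\mathbb E\sum_{m\ge m_0}\mu_m(w)\bar e_m\le\int_0^1\mathbb E\sum_{m\ge T_x}\bar e_m\,dx\lesssim dL\omega(1+\log L).$$

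By (7), $\mathbb E\sum_{m\ge m_0}X_m\lesssim d\iota$. There are at most $K$ opening intervals. By (8) and Cauchy–Schwarz, the late ones contribute $O(\ell d\iota\sqrt K)=O(\iota^2d\sqrt K)$. ∎

## C Proof of Other Technical Lemmas

We first compare the seminorm with $h_4$:
$$1\wedge\|p-q\|_p^2\lesssim\varepsilon^2+\big(1\wedge h_4(p,q)\big).\tag{9}$$
Let $y^2$ be one entry of $h_4(p,q)$, with $y\ge0$. For this entry, $|\sqrt p-\sqrt q|\lesssim\eta\sqrt p+y$, and so $|p-q|\lesssim\eta p+y\sqrt p+y^2$. The three constraints on $\psi$ then give $\|p-q\|_p\lesssim\eta G+\sqrt{h_4}+h_4$. This proves (9).

### C.1 Proof of Lemma 6.1

(a) Let $x_t$ be the configuration before step $t$, after any alarms have been tested. The law of $x_1$ does not depend on the kernel. Let $U(x)$ be the expected payoff from $x$ under $\theta$, and put $U_t=U(x_t)$.

Let $\bar U_t(s')$ be the mean of $U_{t+1}$ given $x_t$ and $s_{t+1}=s'$. This average is over the strike and alarm coins only. Put $\psi_t(s')=|\bar U_t(s')-U_t|$.

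All expectations below are under $\vartheta$. The increment $\Delta_t=U_{t+1}-U_t$ has conditional mean
$$\delta_t=\sum_{s'}(P_\vartheta-P_\theta)(s'|s_t,a_t)\,\big(\bar U_t(s')-U_t\big),\qquad|\delta_t|\le1 .$$
Let $\sigma$ be the first step at which $\sum_{i\le t}|\delta_i|\ge1$, or the last step if there is none. Put $\Gamma=\sum_{t\le\sigma}|\delta_t|\le2$. Optional stopping gives
$$|J_\vartheta-J_\theta|\le\mathbb E\Gamma+\Pr(\Gamma\ge1)\le2\,\mathbb E\Gamma.\tag{10}$$

Since $\Delta_t^2=U_{t+1}^2-U_t^2-2U_t\Delta_t$, we have $\mathbb E\sum_{t\le\sigma}\Delta_t^2\le5$. Next, for $v\in[0,1]$ and with $\operatorname{sgn}0=0$,
$$1\{U_t=v\}|\Delta_t|\le|U_{t+1}-v|-|U_t-v|-\operatorname{sgn}(U_t-v)\Delta_t .$$
The sum of the right side over $t\le\sigma$ has expectation at most 3. The function $U$ takes at most $G$ values on transient configurations, so
$$\mathbb E\sum_{t\le\sigma}|\Delta_t|\le3G.\tag{11}$$
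The same bound holds for the remaining sum, conditionally on the past at any time.

For $k=1,2$, let $W_k=\sum_{t\le\sigma}\sum_{s'}P_\vartheta(s'|s_t,a_t)\psi_t(s')^k$. Jensen's inequality gives $\mathbb EW_2\le5$ and $\mathbb EW_1\le3G$. Expanding the square and using the conditional form of (11) gives $\mathbb EW_1^2\le2(3G)^2$.

Hence $Z=\max\{1,\sqrt{W_2},W_1/G\}$ satisfies $\mathbb EZ^2\le24$. The array $\psi/Z$, extended by zero after $\sigma$, is feasible in the definition of the seminorm. Together with $\Gamma\le2$, this gives
$$\Gamma\le2Z\,\big(1\wedge\|p_\theta(\tau)-p_\vartheta(\tau)\|_{p_\vartheta(\tau)}\big).$$
Now (10) and Cauchy–Schwarz prove (a), because $4\sqrt{24}<20$.

(b) Let $U_\theta$ and $U_\vartheta$ be the expected payoffs of $\rho$ as functions of the configuration. Let $X$ be the configuration of $\rho$ when $\rho^u$ ends. Let $\alpha$ be the probability of a ring under $\vartheta$. Two applications of (a) to $\rho^u$ give
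$$|\mathbb EU_\theta(X)-J_\theta|\le20\sqrt{\Psi_{\rho^u}},\qquad\alpha\le w+20\sqrt{\Psi_{\rho^u}} .$$
Also $J_\vartheta=\mathbb EU_\vartheta(X)$, and $U_\vartheta(X)=U_\theta(X)$ if there is no ring. Apply (a) to the remainder of $\rho$ from $X$, and then use Cauchy–Schwarz. This gives
$$\mathbb E|U_\vartheta(X)-U_\theta(X)|\le\alpha\wedge20\sqrt{\alpha\Psi_\rho} .$$
If $\alpha\le2w$, use the second bound. Otherwise $\alpha\le40\sqrt{\Psi_{\rho^u}}$, and we use the first. ∎

### C.2 Proof of Lemma 6.2

(a) Write $\vartheta_0=\theta$. Form the matrix with rows $\vartheta_0,\dots,\vartheta_n$, and let $\Pi$ be the orthogonal projection onto its column space. Since $\operatorname{tr}\Pi\le d$, exchangeability gives $\Pr(\Pi_{00}>1/2)\le2d/(n+1)$.

If $\Pi_{00}\le1/2$, then $\vartheta_0=\sum_{i\ge1}\Pi_{0i}\vartheta_i/(1-\Pi_{00})$. The squares of these coefficients sum to $\Pi_{00}/(1-\Pi_{00})\le1$.

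(b) Let $\nu=w\mu/\mu(w)$. Let $n(\theta)$ be the least $n\ge1$ such that $\theta\in\mathcal C(\vartheta_1,\dots,\vartheta_n)$ with probability at least $1/2$, for i.i.d. $\vartheta_i\sim\nu$. By (a) and Markov's inequality,
$$\nu(n(\theta)>n)\le4d/(n+1).\tag{12}$$

Suppose that $\theta=\sum_i\alpha_i\vartheta_i$ with $\|\alpha\|_2\le1$. Since all rows of the kernels sum to one, $\sum_i\alpha_i=1$. Therefore $p_\theta-p_{\theta^*}=\sum_i\alpha_i(p_{\vartheta_i}-p_{\theta^*})$. For any seminorm,
$$1\wedge\|p_\theta-p_{\theta^*}\|^2\le\sum_i1\wedge\|p_{\vartheta_i}-p_{\theta^*}\|^2 .$$
Averaging over the samples and the trajectory gives
$$\Psi_{\rho(\theta)}(\theta^*,\theta)\le2n(\theta)\,\mathbb E_{\theta'\sim\nu}\Psi_{\rho(\theta)}(\theta^*,\theta').$$

By (12), $\mu(wn1\{n\le1/\varepsilon\})\lesssim d\iota\,\mu(w)$ and $\mu(w1\{n>1/\varepsilon\})\le4d\varepsilon$. Apply Cauchy–Schwarz on each of these two events. The left side of (b) is then at most a constant times
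$$\sqrt{d\iota\,\mathbb E\big[w(\theta')\Psi_{\rho(\theta)}(\theta^*,\theta')\big]}+\sqrt{d\varepsilon},$$
where now $\theta'\sim\mu$ is independent of $(\theta^*,\theta)$.

By (9) and (1),
$$\Psi_\rho(\theta^*,\theta')\lesssim\varepsilon^2+\mathbb E_{Q_{\theta^*}}\big[f(\theta^*,\tau)+f(\theta',\tau)\big].$$
After we multiply by $w(\theta')$ and average, the two terms involving $f$ are at most $\mu(w)\mu(e)$ and $\mu(we)$. ∎

### C.3 Proof of Lemma 6.3

Write $q=q_z$ and $\bar D=\mathbb E[D_\rho(\theta)\mid z]$. Let $q(\tau)$ be the array of rows of $q$ along $\tau$. By (1), $f(\theta,\tau)\le2F_\theta+2F$, where
$$F_\theta=1\wedge h_1(p_\theta(\tau),q(\tau)),\qquad F=1\wedge h_1(q(\tau),\bar p(\tau)).$$
For laws $Q',Q''$ and a variable $Y\in[0,1]$, we have
$$\mathbb E_{Q'}Y\le2\,\mathbb E_{Q''}Y+2h_0(Q',Q''),\qquad h_0(Q',Q'')\le\mathrm{KL}(Q'\|Q'').\tag{13}$$
So we may pass between $Q$ and $Q_z$ in either direction, at the cost of a constant factor and an additive $O(\mathrm{KL}(Q_z\|Q))$.

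**Bounding $F_\theta$.** Under any kernel, the mean of $F_\theta$ is at most twice the probability that $\kappa_\theta$ rings. In particular, $\mathbb E_{Q_\theta}F_\theta\le2D_\rho(\theta)$.

Let $\theta$ and $\vartheta$ lie in the cell. Stop $\rho$ by independent alarms $\kappa_\theta$ and $\kappa_\vartheta$, and call the result $\rho'$. On its executed steps both rates are below one, so (1) gives $h_2(P_\theta,P_\vartheta)\le2\varepsilon(\kappa_\theta+\kappa_\vartheta)$ for those rows. Each rate has expected sum at most one. By (9), $\Psi_{\rho'}(\vartheta,\theta)\lesssim\varepsilon$.

Apply Lemma 6.1(a) to $\rho'$, with payoff $1\{\kappa_\theta\text{ rang}\}$. Under $\vartheta$, this event has probability at most $D_\rho(\theta)+O(\sqrt\varepsilon)$. The other alarm rings with probability at most $D_\rho(\vartheta)$. Therefore
$$\mathbb E_{Q_\vartheta}F_\theta\lesssim D_\rho(\theta)+D_\rho(\vartheta)+\sqrt\varepsilon .$$
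Averaging over $\theta$ and $\vartheta$ in the cell, and using (13), gives the required bound for $\mathbb E_QF_\theta$.

**Bounding $F$.** Draw $\theta\sim\mu(\cdot\mid z)$ and generate a trajectory with the alarm $\kappa_\theta$. When it rings, replace the next state by a symbol $\dagger$ and stop. Call the resulting law $Q^-$. Since $\|Q^--Q_z\|_1\le2\bar D$,
$$\beta:=h_0(Q,Q^-)\le2\,\mathrm{KL}(Q_z\|Q)+4\bar D .$$

Under $Q^-$, let $\nu_t$ be the posterior of $\theta$ before step $t$. The next symbol is $\dagger$ with probability $k_t=\sum_\theta\nu_t(\theta)\kappa_\theta(s_t,a_t)$. On histories of $Q^-$-probability zero, set $k_t=1$.

Given that the next symbol is not $\dagger$, its law $r_t$ is the mixture of the rows $P_\theta(\cdot|s_t,a_t)$ with weights $\nu_t(\theta)(1-\kappa_\theta)/(1-k_t)$. Convexity gives $h_1(q_t,r_t)\le k_t/(1-k_t)$, where $q_t$ is row $t$ of $q(\tau)$.

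The squared Hellinger distance between the laws of the next symbol under $Q$ and $Q^-$ is
$$\beta_t=k_t+h_0\big((1-k_t)r_t,\bar p_t\big).$$
If $k_t\ge1/2$, then $1\le2\beta_t$. Otherwise (1) gives $h_1(q_t,\bar p_t)\le4k_t+2h_0(r_t,\bar p_t)\le8\beta_t$. Hence $F\le8\,(1\wedge\sum_t\beta_t)$.

We finish with a standard Hellinger-process argument (see Jacod & Shiryaev, 2003). Let $Z_t$ be the square root of the likelihood ratio of $Q^-$ to $Q$ after $t$ steps. The coins of $\rho$ have the same conditional law under both measures, so
$$\mathbb E_Q[Z_t\mid\text{past}]=Z_{t-1}(1-\beta_t/2).$$
Moreover, $Z_t^2$ is a $Q$-supermartingale, so $Z_t$ is uniformly integrable. Its final value has mean $1-\beta/2$. Therefore $\mathbb E_Q\sum_tZ_{t-1}\beta_t=\beta$.

At any stopping time, $\mathbb E_Q(1-Z)^2\le2-2\,\mathbb E_QZ\le\beta$. Hence $Q(\inf_tZ_t<1/2)\le4\beta$. The last two bounds give $\mathbb E_Q(1\wedge\sum_t\beta_t)\le6\beta$. This bounds $\mathbb E_QF$, and (13) then bounds $\mathbb E_{Q_z}F$. ∎

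### C.4 Proof of Lemma 6.4

**Coordinates.** Index the $N=S^2A$ triples $(s,a,s')$ by $j$, and write $p_j=\langle\phi_j,\theta\rangle$. For a basis $\{\phi_{j_k}\}$ of the span of the features, write $\phi_j=\sum_ka_{jk}\phi_{j_k}$ and $x_k=p_{j_k}$. Then $p_j=\sum_ka_{jk}x_k$, with at most $d$ terms. Each $\theta\in\Theta$ has a basis for which
$$|a_{jk}|\,x_k\le p_j\quad\text{for all }j,k.\tag{14}$$
To see this, choose a basis of maximal volume among the vectors $\phi_j/(p_j+t)$, where $t>0$. Cramer's rule gives $|a_{jk}|(x_k+t)\le p_j+t$. There are finitely many bases, so one of them occurs along a sequence $t\to0$. Fix such a basis for each $\theta$.

**Records.** Put
$$\gamma=\frac\eta d,\qquad\zeta=\frac{\varepsilon^2}{dN},\qquad\Lambda=\log\frac{2N}\varepsilon,\qquad I=1+\Big\lceil\frac2\gamma\log\frac{4\Lambda}{\gamma\zeta}\Big\rceil .$$
For every $\theta$, we maintain a *record* computed from $\theta$ and the observed history. Initially it contains $w(\theta)$ and the basis of $\theta$, and all coordinates are *inactive*.

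In run $m$, let $n_j$ count the executions of the state-action pair of $j$, and let $y_j$ count the transitions $j$. When $n_j\ge1$, put $\hat p_j=(y_j+1)/n_j$. After the run, an inactive coordinate $k$ becomes *active* if some number
$$\hat x_k=\hat p_j(1+\gamma)^i/|a_{jk}|,\qquad n_j\ge1,\quad a_{jk}\ne0,\quad i\in\mathbb Z,\quad|i|\le I,$$
satisfies $|\hat x_k-x_k|\le\gamma x_k$. We then store the first such triple $(m,j,i)$ for coordinate $k$.

The number $N'$ of possible records is at most $LN^d(1+MN(2I+1))^d$. Since $I$ is polynomial in $MN$, we have $\log N'\lesssim dL$.

Before run $m$, partition the parameters by their current records. The record and the history determine the sketch
$$q_j=\Big(\sum_{k\text{ active}}a_{jk}\hat x_k\Big)_+ .$$

**Distortion.** Call $j$ *fresh* for $\theta$ if $|a_{jk}|x_k>\gamma p_j$ for some inactive $k$. By (14), $|q_j-p_j|\le\eta p_j$ if $j$ is not fresh, and $|q_j-p_j|\le dp_j$ in all cases. Therefore
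$$\sum_t\kappa_\theta(s_t,a_t)\le\frac d\varepsilon\sum_{j\text{ fresh}}n_jp_j ,$$
and so
$$D_\rho(\theta)\le\varepsilon+\Pr\nolimits_\theta\big(n_jp_j\ge\zeta\text{ for some fresh }j\big).$$

For $v=\pm1$, the process $\exp(vy_j-(e^v-1)n_jp_j)$ is a supermartingale along the run under $\theta$. So with probability at least $1-\varepsilon$, every $j$ satisfies
$$y_j\le2n_jp_j+\Lambda,\qquad n_jp_j\le2(y_j+\Lambda).$$
Suppose that this holds, and that a fresh $j$ has $n_jp_j\ge\zeta$. Then $\hat p_j/p_j\in[1/(2\Lambda),\,4\Lambda/\zeta]$. By (14), some inactive $k$ has $|a_{jk}|x_k/p_j\in(\gamma,1]$. Thus
$$|a_{jk}|x_k/\hat p_j\in[\gamma\zeta/(4\Lambda),\,2\Lambda],$$
and by the choice of $I$, coordinate $k$ becomes active.

It follows that $D_\rho(\theta)$ is at most $2\varepsilon$ plus the probability under $\theta$ of an activation after this run. Each parameter has at most $d$ activations. Writing $\rho_m$ for the $m$-th run, we get
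$$\mathbb E\sum_mw(\theta^*)D_{\rho_m}(\theta^*)\le d\,\mu(w)+2M\varepsilon.\tag{15}$$

**Information.** Let $O_m$ consist of the choice of run $m$ and its trajectory. Let $z_m$ be the record of $\theta^*$ before that run, and let $Z$ be its final record. The run is chosen independently of $\theta^*$ given $O_{<m}$. So the divergence in Lemma 6.3, averaged over the choice of run, equals
$$\mathrm{KL}_m=\mathrm{KL}\big(\mathrm{law}(O_m\mid O_{<m},z_m)\,\big\|\,\mathrm{law}(O_m\mid O_{<m})\big).$$

The record $z_m$ is a function of $Z$, and it determines $w(\theta^*)$. By convexity, replacing $z_m$ with $Z$ can only increase $\mathbb E[w(\theta^*)\mathrm{KL}_m]$. After this replacement, the chain rule shows that the expected sum given $Z=z$ is
$$\mathrm{KL}\big(\mathrm{law}(O_{\le M}\mid Z=z)\,\big\|\,\mathrm{law}(O_{\le M})\big)\le\log\frac1{\Pr(Z=z)} .$$
Since $x\log(1/(N'x))\le1/N'$ for $x>0$,
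$$\mathbb E\sum_mw(\theta^*)\mathrm{KL}_m\le\mu(w)\log N'+1.\tag{16}$$

The weight is constant on each cell. So Lemma 6.3, (15), (16) and $M\sqrt\varepsilon\le1$ complete the proof. ∎

### C.5 Proof of Lemma 6.5

The set $\mathcal C$ is the unit ball of a norm on a space of dimension at most $d$. Put $\xi=\varepsilon^2/(64n)$, and take a maximal $\xi$-separated subset of $\mathcal C\cap\Theta$ in this norm. It has at most $(3/\xi)^d$ points.

Assign each $\theta\in\mathcal C\cap\Theta$ to a point $\theta^0$ of this subset within distance $\xi$, and use $P_{\theta^0}$ as the sketch of that cell. Put all other parameters in one further cell. We claim that for every state-action pair,
$$h_1(P_\theta,P_{\theta^0})\le48\,\xi n\sum_ih_4(P_{\vartheta_i},P_{\vartheta_1}).\tag{17}$$

Fix an entry, and let $p,x,x^0$ be its values under $\vartheta_1,\theta,\theta^0$. Let $W$ be the largest distance between $p$ and its value under some $\vartheta_i$. The coefficients that represent $\theta$ sum to one, and those that represent $\theta-\theta^0$ sum to zero. Hence
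$$|x-p|\le\sqrt n\,W,\qquad|x-x^0|\le\xi\sqrt n\,W .$$

If $W\le32\eta p$, then $x\ge p/2$ and $|x-x^0|\le\eta x$. The entry contributes nothing to the left of (17).

Otherwise $4\eta(p+W)\le W/4$. Take the index $i$ that attains $W$, and let $y\le p+W$ be the larger of the entries under $\vartheta_i$ and $\vartheta_1$. Their contribution to $h_4$ is at least
$$\Big(\frac W{2\sqrt y}-4\eta\sqrt y\Big)^2\ge\frac{W^2}{16(p+W)} .$$
The contribution to the left of (17) is at most $|x-x^0|$, and also at most $|x-x^0|^2/x$. Use the first bound if $\sqrt nW>p/2$, and the second otherwise. In both cases the result is at most $3\xi nW^2/(p+W)$. This proves (17).

On the executed steps of $\rho^u$ we have $u<1$, so (17) gives $\kappa_\theta\le\varepsilon u$. Hence $D_{\rho^u}(\theta)\le\varepsilon$ for $\theta\in\mathcal C$.

By data processing, $\mathrm{KL}(Q_z\|Q)$ for $\rho^u$ is at most its value for $\rho$. The partition is fixed, so by the chain rule the expected sum of these divergences is at most $\log(1+(3/\xi)^d)\lesssim d\iota$. Applying Lemma 6.3 to the cells inside $\mathcal C$ completes the proof. ∎

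## D Proof of Corollaries 5.3 and 5.4 and Proposition 5.5

**Proof of Corollary 5.3.** Put $V_0=V^*_{\theta^*}(s_{\rm init})$ and $\bar R=\max\{C_0,1\}B\mathcal R\ge B\sqrt K$. Let $Y_k$ be the regret of the learner of Theorem 5.1(a) after $k$ episodes.

*Deviations of one learner.* Put $v=1/(B\sqrt K)$ and $v'=v/(1+vB)$. Within an episode, the Bellman inequality shows that
$$\exp(-v\cdot\text{cost so far})\,\big(1-v'V^*_{\theta^*}(s_t)\big)$$
is a supermartingale. So the cost $X$ of each episode satisfies $\mathbb E[e^{-vX}\mid\text{past}]\le\exp(-vV_0+v^2B^2)$. Ville's inequality gives
$$\Pr\big(\min_kY_k<-(1+x)B\sqrt K\big)\le e^{-x}.\tag{18}$$
It follows that $\mathbb E(Y_K)_+\le3\bar R$. Since $Y_k$ is a submartingale, Doob's inequality gives $\max_kY_k\le6\bar R$ with probability at least $1/2$.

*Combining copies.* Take $n=\lceil\log_2(3/\delta)\rceil$ independent copies, and put
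$$W=6\bar R+\big(1+\log(3n/\delta)\big)B\sqrt K .$$
In each round, every surviving copy plays one episode. Drop a copy after a round if its total cost exceeds that of another survivor by more than $W$. Drop it immediately if its current episode costs more than $W+B$.

To finish an interrupted episode, start the learner of Theorem 5.1(a) for one episode from the current state. Restart it whenever its cost exceeds $2(B+\bar R)$. Each attempt succeeds with probability at least $1/2$.

With probability at least $1-\delta$, all of the following hold:

- some copy has $\max_kY_k\le6\bar R$;
- every copy avoids the event in (18) with $x=\log(3n/\delta)$;
- there are $O(n)$ attempts to finish interrupted episodes.

The copy in the first item is then never dropped. So every copy has regret at most $6\bar R+W$ after each complete round that it survives. It spends at most $W+B+1$ after the last such round. The total regret is $O(nW)=O(\bar R\log^2(3/\delta))$. ∎

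**Proof of Corollary 5.4.** Let $V_t$ be the optimal reward with $t$ steps left. It is nondecreasing in $t$, and is at most 1 for $t\le H$. The numbers $\|V_t-V_{t-1}\|_\infty$ are nonincreasing, because the Bellman operator is nonexpansive. Their sum over $t\le H$ is at most $S$. Therefore
$$V_H-V_{H'}\le S(H-H')/H\qquad\text{for }H'\le H.\tag{19}$$

Put $\alpha=1/(4SK)$ and $k=K^2/\alpha^2$. We add a clock and a counter to the state.

*Clock.* If $H\le2k$, the clock counts steps and expires at time $T=H$. Otherwise it ticks after each step with probability $k/((1-\alpha)H)$, and expires at the time $T$ of its $k$-th tick. By Chebyshev's inequality, $T\in[(1-2\alpha)H,H]$ with probability at least $1-K^{-2}$.

*Counter.* Round each reward at random, without bias, to a neighboring multiple of $1/k$. Add the result to a counter capped at 1. Rounding a reward $r$ has variance at most $r/k$. So at any stopping time bounded by $H$, the counter and the accumulated reward differ by at most $k^{-1/2}\le1/K$ in mean absolute value.

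When the clock expires, the agent pays one minus the counter and moves to a new goal state. All other costs are zero. This is a linear mixture SSP of dimension $d$: known transition probabilities are represented by multiples of $\sum_{s'}\phi(s'|s,a)$, whose inner product with $\theta^*$ is one.

The SSP has $\mathrm{poly}(S,K)$ states, all its policies are proper, and $B_*\le1$. By Theorem 5.1(a), some learner has expected regret $O(\mathcal R)$ on it. Playing the optimal policy for $H'=\lceil(1-2\alpha)H\rceil$ steps and using (19) shows that the optimal SSP cost is at most $1-V_H(s_{\rm init})+3/K$.

Run this learner in the original MDP, simulating the clock and the counter. After the clock expires, finish the real episode arbitrarily. The simulation fails only if some clock outlasts $H$ steps. This has probability at most $1/K$, and so costs at most 1 in expectation. The other approximation errors are $O(1/K)$ per episode. The expected regret is therefore $O(\mathcal R)$. ∎

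**Proof of Proposition 5.5.** Let the unknown $z$ and the actions $a$ range over $\{1/n,2/n,\dots,1\}$, and put $\theta=(1,z,z^2)$. At $s_{\rm init}$, action $a$ costs 1 and leads to a state $s_a$.

At $s_a$, all actions are equivalent and free. The agent moves to $g$ with probability $n^{-4}/2$, returns to $s_{\rm init}$ with probability $(a-z)^2/2$, and otherwise stays. The kernel is linear in $\theta$, all policies are proper, and $B_*=1$. The cost is the number of attempts made from $s_{\rm init}$. An attempt with $a\ne z$ reaches $g$ with probability at most $n^{-2}$.

An attempt reveals its exit state and a geometric duration, whose parameter lies in $[n^{-4}/2,\,1/2]$. A geometric law with parameter in $[q,2q]$ is at most twice the one with parameter $q$, pointwise. So the laws of all possible observations are dominated by one measure of mass $\Lambda=4(4\log_2n+1)$. Consequently,
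$$\sum_z\Pr\nolimits_z(\text{attempt }i\text{ takes place and uses }a=z)\le\Lambda^{i-1}.$$
For uniform $z$, the probability of finishing within $k$ attempts is at most $\Lambda^k/n+k/n^2$. This is at most $1/2$ for $k=\lfloor\log(n/4)/\log\Lambda\rfloor$. For some $z$, the expected regret is therefore at least $k/2-1$. ∎
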